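# Stochastic Network Flows with Dual Network Structure: A Characterization and its Application to Dynamic Ground Holding

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball, Hoffman, Odoni and Rifkin proved that a two-stage stochastic flow model on a ladder has a dual network constraint matrix. In this paper, we allow any network and any number of decision stages, and we determine exactly when this property holds. A 2-connected network yields a dual network matrix for every scenario tree if and only if it can be drawn in the plane so that no arc is enclosed by a cycle of arcs that are decided later. When the arcs decided up to each stage form a connected graph, we also characterize the networks whose linear programming relaxation is integral for every scenario tree and all integer data. As an application, ground holding with revisions, cancellations and diversions is a dual network problem if each kind of decision has the same lead time for all flights. If each flight may instead be held until its own departure, with arbitrary flight durations, the problem is NP-hard.

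## 1 Introduction

We study a network flow model whose flows are chosen in stages, as information arrives. The network is a loopless directed graph $G=(V,E)$ with node-arc incidence matrix $N$. Paths, cycles and connectivity ignore arc directions unless we say otherwise.

Uncertainty is described by a *scenario tree*. This is a finite set of scenarios with partitions $P_1,\dots,P_L$, where $P_1$ has one class and each partition refines the previous one. Scenarios in the same class of $P_k$ cannot be told apart at stage $k$. Each arc $e$ has a stage $s(e)\in\{1,\dots,L\}$ at which its flow must be fixed. We call $G$ with these labels a *staged network*. The variables are:

- $f(e,A)$ = flow on arc $e$ when the scenario is known to lie in the class $A\in P_{s(e)}$;
- $f^q$ = vector of the flows $f(e,A)$ with $q\in A$, that is, the flow realized under scenario $q$.

Given costs $c$, which absorb the scenario probabilities, integer supplies $b^q$, and integer or infinite bounds $l$ and $u$, the stochastic network flow problem SNF is:

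$$\text{Min}\ \sum_{e\in E}\ \sum_{A\in P_{s(e)}} c(e,A)\,f(e,A) \tag{1}$$

subject to

$$Nf^q=b^q\quad\text{for every scenario } q, \tag{2}$$

$$l(e,A)\le f(e,A)\le u(e,A),\qquad f(e,A)\text{ integer}. \tag{3}$$

Ball, Hoffman, Odoni and Rifkin [1] treat one instance of this model, with $L=2$. Their network is a ladder together with a sink. The upper rail and the rungs have stage 1. The lower rail, and the arcs from it to the sink, have stage 2. Their main theorem says that the constraint matrix is dual network, so the integer program is solvable in polynomial time.

In Section 3 we replace this theorem by a necessary and sufficient condition. Call a plane drawing of $G$ *nested* if no arc lies inside a cycle all of whose arcs have a later stage than it has. We prove that, for 2-connected $G$, SNF is dual network for every scenario tree if and only if $G$ has a nested drawing (Theorem 2). Other networks separate into their 2-connected blocks.

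We then ask which other networks have integral relaxations for every tree and all integer data. We answer this, for any number of stages, under a connectivity hypothesis that holds whenever the arcs of stage at most $k$ form a connected graph for each $k$. After some nodes are split, the only obstruction is a set of four nodes that can be joined by disjoint paths in all three pairings, in a sense made precise in Theorem 6. Section 2 describes the application to ground holding and the earlier work.

## 2 Application to Dynamic Ground Holding

When an airport expects to lose arrival capacity, flights bound for it can wait on the ground, at a cost $g$ per period, or in the air, at a cost $a>g$. The model of [1] fixes all ground delays before anything is learned about the weather. In practice forecasts improve, plans are revised, and some flights are canceled or diverted.

To include these options, let a flight pass through states $1,\dots,M$. State 1 is the ground, state $M$ is the holding stack, and any states between them are en route metering points. As in [1], periods $t=1,\dots,T$ refer to arrival times. The network has a sink, a node $(i,t)$ for each state and period, and the following arcs:

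- holding arcs from $(i,t)$ to $(i,t+1)$, or to the sink if $t=T$;
- advancing arcs from $(i,t)$ to $(i+1,t)$;
- cancellation arcs from $(1,t)$ to the sink;
- landing and diversion arcs from $(M,t)$ to the sink.

Scheduled flights are supplies, and airport acceptance rates are upper bounds on the landing arcs. All data may depend on the scenario, as in (1)–(3).

Every arc leaving $(i,t)$ has stage $\tau(i,t)$, where $\tau$ is nondecreasing in both arguments. For example, $\tau(i,t)$ may be the stage in effect a fixed lead time before period $t$, with shorter lead times in later states. We call this model DGHP. Taking $M=2$ and $\tau(i,t)=i$, and omitting cancellations and diversions, gives the model of [1].

In DGHP the lead time does not depend on the flight. The model of Mukherjee and Hansen [14], which we call the *flight-level model*, drops this restriction. Each flight has its own duration, and in each period it may depart or wait according to what is known in that period. Arriving flights queue in the air and land subject to the acceptance rates. The objective is the expected cost of ground and airborne delay.

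Several authors have built on [1]. Kotnyek and Richetta [12] prove integrality for a static model whose ground delay costs are marginally nondecreasing. Ramanujam and Balakrishnan [16] propose a model intermediate between the static and flight-level ones. Estes and Ball [7] use polyhedral results on stochastic network flows to explain the observed strength of a dynamic formulation. Outside air traffic, Kong, Schaefer and Ahmed [11] and Sun, Shylo and Schaefer [19] give algebraic conditions for total unimodularity of two-stage and multistage programs. Büsing, Koster and Schmitz [4] show that integer flows with arcs shared between scenarios are NP-hard to find, even for two scenarios.

Our results differ from this work in three ways. First, our conditions are necessary as well as sufficient, and they are read from the graph alone. Secondly, they show that DGHP is dual network on every scenario tree. Thirdly, we show that the flight-level model is NP-hard, so that unless P = NP no polynomial-size linear program that can be constructed in polynomial time solves it exactly. We know of no earlier proof of this fact.

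## 3 Theoretical Results

The main results of this section are Theorem 2, on dual network structure, and Theorem 6, on integrality. We begin with the negative result, which shows that the common lead time in DGHP cannot simply be dropped.

**Theorem 1** *Fix rational costs $a>g>0$. The flight-level model with arbitrary durations is NP-hard, even if every flight is scheduled to depart in period 0 and the scenario is revealed in period 1.*

**Proof.** Take $n$ flights, where flight $i$ has duration $2i$. Put $x_i=1$ if flight $i$ departs in period 0, and $x_i=0$ otherwise. In the first case it arrives in period $2i$. In the second it can be timed, with full information, to arrive in any period from $2i+1$ on.

We use three kinds of scenario. The capacity is $n$ in all periods not mentioned, and an unaffected flight costs $g(1-x_i)$.

*Scenario $S(I)$* has capacity 0 in period $2i$ for each $i\in I$. Its cost is $gn+\sum_i(a\,1_{i\in I}-g)x_i$.

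*Scenario $S^+(i)$* has capacity 0 in periods $2i$ and $2i+1$, and capacity 1 in period $2i+2$. For $(x_i,x_{i+1})=(0,0),(0,1),(1,0),(1,1)$, these two flights together cost $3g,\ 3g,\ 2a+g,\ 3a$ respectively. So the cost is an affine function of $x$ plus $(a-g)x_ix_{i+1}$.

*Scenario $S^-(i,j)$*, for $i<j$, restricts the periods from $2i$ to $2j$. The capacity is 1 in periods $2i$, $2j$ and $2r+1$ for $i<r<j$, and 0 in the others. The cost of flights $i,\dots,j$ is $g$ times their total delay plus $a-g$ times their airborne delay. The airborne delay is at least $\sum_{i<r<j}x_r$. By filling the earliest usable slots, we see that the total delay is at least

$$(j-i-1)+x_i(1-x_j)+(1-x_i)(2j-2i+1).$$

One schedule attains both bounds. Flight $r$ lands in period $2r+1$. If $x_i=1$, flights $i$ and $j$ land in periods $2i$ and $2j+1-x_j$. If $x_i=0$, they take periods $2j$ and $2j+1$, with $j$ first when $x_j=1$. So the cost is an affine function of $x$ minus $gx_ix_j$.

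Now take a graph with $m$ nodes, none isolated. Let flights $2e-1$ and $2e$ stand for the two ends of its edge $e$, and choose one flight $r(v)$ standing for each node $v$. The minimum over binary $x$ of

$$\Phi(x)=-\sum_v x_{r(v)}+(m+1)\Big[\sum_e x_{2e-1}x_{2e}+\sum_v\ \sum_{i\text{ stands for }v}(x_i-x_{r(v)})^2\Big]$$

is minus the size of a largest independent set.

Give each $S^+(2e-1)$ probability $\varepsilon(m+1)/(a-g)$. For each nonzero squared term, give the corresponding $S^-$ probability $2\varepsilon(m+1)/g$. Let $\rho$ be the total of these probabilities. Up to a constant, these scenarios contribute $\varepsilon\Phi(x)+\varepsilon\sum_i\ell_ix_i$ to the expected cost, with polynomially bounded $\ell_i$.

Define $\theta_i$ by $(1-\rho)(a\theta_i-g)=-\varepsilon\ell_i$. Since $0<g/a<1$, a suitable inverse polynomial $\varepsilon$ gives $\rho<1$ and $0<\theta_i<1$. Spread the remaining probability over the scenarios $S(\{i:\theta_i>\xi\})$, with $\xi$ uniform on $[0,1]$. There are at most $n+1$ of them. The expected cost is now a known constant plus $\varepsilon\Phi(x)$. ■

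We return to SNF. A family $(f^q)$ is *adapted* if it comes from variables $f(e,A)$. A *circulation* is a vector $f$ with $Nf=0$. A *tension* of a directed graph is a vector of differences $\pi(\text{head})-\pi(\text{tail})$ for some node potential $\pi$.

We say that SNF is *dual network* if there is a directed graph $H$, with one arc for each variable, whose tensions are exactly the adapted circulations. This is the notion used in [1]. Indeed, if pivoting brings the equations (2) to the form $(I,C)$, then the adapted circulations form the row space of $(-C^T,I)$. The definition asks that this be the row space of a node-arc incidence matrix.

The supplies can be removed. Choose a spanning forest greedily, taking later arcs first. The fundamental cycle of any other arc $e$ then uses only arcs of stage at least $s(e)$. Subtracting $f^q_e$ times this cycle in each scenario $q$ keeps a solution of (2) adapted. So if (2) has an adapted solution, it has one supported on the forest, and that solution is integral. After subtracting it, we may take $b^q=0$.

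The problem then separates over the blocks of $G$. If no arc has stage 1, it also separates over the classes of the earliest stage that occurs. From now on we therefore assume that $G$ is 2-connected and has an arc of stage 1. A pair of parallel arcs counts as a cycle. We write $G_k$ for the subgraph formed by the arcs of stage greater than $k$. A *bond* of a connected graph is a cut whose two sides are connected.

**Theorem 2** *For a 2-connected staged network $G$, the following are equivalent.*

*(i) $G$ has a nested drawing.*

*(ii) SNF is dual network for every scenario tree.*

*(iii) SNF is dual network for some tree containing a scenario $q$ whose class in $P_{k+1}$ is strictly smaller than its class in $P_k$, for every $k<L$.*

**Proof.** Assume (i). The circulations of a plane graph are exactly the vectors $f_e=\pi(\text{left face of }e)-\pi(\text{right face of }e)$. The face potential $\pi$ is unique if it is 0 on the outer face.

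For a face $\varphi$, let $s(\varphi)$ be the least $k\ge1$ such that $\varphi$ can be reached from the outer face by crossing only arcs of stage at most $k$. If $s(\varphi)>k$, then $\varphi$ lies inside a cycle of $G_k$. An arc bordering $\varphi$ lies on or inside that cycle, so its stage exceeds $k$. Hence $s(\varphi)\le s(e)$ whenever $e$ borders $\varphi$.

Give $H$ a node $(\varphi,A)$ for each face $\varphi$ and each class $A\in P_{s(\varphi)}$. The arc for the variable $f(e,A)$ runs from $(\varphi,A')$ to $(\psi,A'')$. Here $\varphi$ and $\psi$ are the right and left faces of $e$, and $A'$ and $A''$ are the classes containing $A$. These classes exist by the inequality just proved.

A potential on $H$ gives a face potential in each scenario, so every tension of $H$ is an adapted circulation. Conversely, let $(f^q)$ be an adapted circulation with face potentials $\pi^q$. Then $\pi^q(\varphi)$ is a signed sum of flows on arcs of stage at most $s(\varphi)$. It therefore depends only on the class of $q$ in $P_{s(\varphi)}$, and so defines a potential on $H$. This proves (ii), and (ii) clearly implies (iii).

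Assume (iii), with graph $H$. For any scenario $r$, let $H^r$ be the subgraph formed by the variables of $f^r$, and identify its arcs with $E$. Every circulation of $G$ extends to an adapted one by using it in all scenarios. So the tensions of $H^r$ are exactly the circulations of $G$, and the cycles of $H^r$ are exactly the bonds of $G$. Any two arcs of a 2-connected graph lie in a common bond, so $H^r$ is connected.

We claim that, for each $k$, the set $F$ of arcs of stage at most $k$ is connected in $H^q$. Suppose not, so that $k<L$. Let $\chi$ be the indicator of the node set of one component of $F$. Its tension on $H^q$ is a circulation of $G$ that vanishes on $F$. Assign this circulation to the scenarios in the class of $q$ in $P_{k+1}$, and assign 0 to all others. The result is adapted, so it is the tension of a potential $\pi$ on $H$.

On the connected graph $H^q$, the difference $\pi-\chi$ is constant. Hence $\pi$ is not constant on the nodes of $F$. Now choose a scenario $r$ that shares a class with $q$ in $P_k$ but not in $P_{k+1}$. The graph $H^r$ is connected, contains $F$, and carries zero tension. So $\pi$ is constant on it. This contradiction proves the claim.

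We now use Whitney's duality theorem [20; 13, Section 2.6]. It states that if $G$ is 2-connected, and a graph without isolated nodes on the same edge set has the bonds of $G$ as its cycles, then that graph is the geometric dual of a drawing of $G$ on the sphere. Apply this to $H^q$, and take as outer face one that borders an arc of stage 1. By the claim, each arc of stage $k$ can be reached from the outer face by crossing only arcs of stage at most $k$. It therefore lies inside no cycle of $G_k$. ■

For $L=2$, condition (iii) allows any tree that branches. We also remark that planarity is not enough. A 4-cycle of stage 2 with two diagonals of stage 1 is planar, but every drawing puts one diagonal inside the cycle.

**Corollary 3** *If $G$ has a nested drawing, then the linear programming relaxation of SNF is integral, and SNF can be solved in strongly polynomial time.*

**Proof.** In terms of potentials on $H$, the bounds (3) are difference constraints with integer right-hand sides. Such a program is integral, and it is the dual of a minimum cost flow problem [15]. ■

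**Corollary 4** *DGHP is dual network for every scenario tree, with or without its cancellation and diversion arcs. In particular, this recovers the main theorem of [1].*

**Proof.** The sink is adjacent only to boundary nodes of the grid, so there is a plane drawing with $(1,1)$ on the outer face. The grid nodes with $\tau\le k$, if there are any, form a connected set containing $(1,1)$. Every arc meeting this set has stage at most $k$, so a cycle of $G_k$ avoids the set. The set therefore lies outside the cycle, together with all arcs leaving its nodes. These are all the arcs of stage at most $k$. ■

We turn to integrality. Call $G$ *integral* if, for every scenario tree and all integer supplies and bounds, the feasible set of the relaxation is the convex hull of its integer points.

A *cell* is a block of some $G_k$, $k\ge1$, that contains a cycle. Two cells are either nested or have no common arc. The *exterior* of a cell $B$ is the graph formed by $E\setminus B$. The *terminals* of $B$ are the nodes it shares with its exterior. For a circulation $f$ and a terminal $v$, let $\beta_v(f)$ be the net flow out of $v$ on the arcs of $B$.

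A circulation supported on $G_k$ is a sum of circulations on its blocks. Hence, if $B$ is a block of $G_k$, then $\beta_v(f^q)$ depends only on the class of $q$ in $P_k$.

Our hypothesis will be that *every cell has a connected exterior*. This holds if, for each $k$, the arcs of stage at most $k$ form a connected graph. To see this, let $B$ be a block of $G_k$. Each component of its exterior contains a path between two terminals, and such a path must use an arc of stage at most $k$.

Call $G$ *normal* if all exteriors are connected and each terminal of each cell meets exactly one arc of that cell's exterior. Suppose a terminal $v$ of a cell $B$, which is a block of $G_k$, meets several exterior arcs. We *split* $v$ into a node that keeps the arcs of $B$ and a node that keeps the others, joined by a new arc of stage $k$.

**Lemma 5** *If all exteriors are connected, then at most $2|E|$ splits, in any order, produce a normal network $G^\circ$. Moreover, $G$ is integral if and only if $G^\circ$ is.*

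**Proof.** Consider one split, with new arc $e$. When $e$ is contracted, a new cycle becomes either one old cycle or two old cycles that both use arcs of $B$. Each old cycle lifts to a new one, and the lift needs $e$ only if the cycle has arcs both in and outside $B$, and hence is not in $G_k$. So $G$ stays 2-connected, and the cells are unchanged, except that $e$ may join cells that strictly contain $B$.

The exterior of a cell that gains $e$ is unchanged. Any other exterior gains $e$ and stays connected, because it already had an arc at $v$. (Otherwise a cycle of its cell would lift to a cycle through $e$.) The split lowers $\sum_w\max(\deg w-3,0)$, which bounds the number of splits.

Adapted circulations before and after the split correspond, with $e$ carrying $\pm\beta_v$. If the new network is integral, then so is the old one, since $e$ may be left unbounded.

For the converse, we impose the bounds of $e$ in the old network. Add to each class $A\in P_k$ a new scenario, which forms a class by itself at all later stages. Leave its variables of stage greater than $k$ unbounded, except on the arcs of $B$ at $v$. Fix all but one of these at 0, and give the last one the bounds of $f(e,A)$, with the appropriate sign.

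Since $B-v$ is connected, the new scenario can be completed exactly when $\beta_v$ obeys these bounds. Thus the feasible set for the split network is the image, under an integer linear map, of a feasible set for the old network. Integrality passes to such images. ■

Call four terminals of a cell *tangled* if, for each of the three ways of pairing them, the two pairs can be joined by node-disjoint paths that both lie in the cell or both lie in its exterior.

**Theorem 6** *Let $G$ be a 2-connected staged network, with any number of stages, in which every cell has a connected exterior. Then $G$ is integral if and only if no cell of $G^\circ$ has four tangled terminals.*

By Lemma 5 we may assume that $G$ is normal. The proof needs three more lemmas. The first arranges the terminals of each cell in a circle.

**Lemma 7** *Suppose a cell $B$ has no four tangled terminals. Then its terminals have a cyclic order with two properties. Every nonempty proper interval is the set of terminals on one side of some bond of $B$. For every bond of $B$ or of its exterior, the terminals on each side form an interval, possibly empty.*

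**Proof.** With at most three terminals any order works, because $B-v$ is connected for every node $v$. Assume there are at least four.

Let $v$ be a node of $B$ that is not a terminal. It has a neighbor $w$ that is not a cut node of $B-v$. Indeed, if $B-v$ has cut nodes, each of its end blocks contains such a neighbor. Contracting $vw$ creates no cut node. Repeating this, we obtain a 2-connected graph $B_0$ whose nodes are the terminals. Disjoint paths and bonds of $B_0$ lift to $B$.

A subdivision of $K_4$ in $B_0$ would give four tangled terminals, namely its branch nodes. So would a subdivision of $K_{2,3}$: take one node of degree three and an interior node of each of the three paths. A graph containing neither subdivision is outerplanar [5]. Being 2-connected, $B_0$ then has a Hamiltonian cycle.

Order the terminals along this cycle. The first property is immediate. If the second failed, there would be terminals $v_1,v_2,v_3,v_4$, in cyclic order, with $v_1,v_3$ on one side of a bond and $v_2,v_4$ on the other. The two sides provide disjoint paths for this pairing, and the Hamiltonian cycle provides the other two pairings. ■

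We now regard each arc $e$ as the linear form $f\mapsto f_e$ on the space of circulations. Let $\Lambda$ be the lattice of forms that are integer on integer circulations. Write $\langle X\rangle$ for the real span of $X$.

A finite set $\Sigma\subseteq\Lambda$ is *unimodular* if, for every $X\subseteq\Sigma$, each vector of $\Lambda\cap\langle X\rangle$ is an integer combination of $X$. The set $E$ is unimodular because network matrices are totally unimodular. We use two standard consequences of the definition:

- A unimodular set remains unimodular modulo the span of any of its subsets.
- The coordinates of one of its elements, in terms of linearly independent others, are $0$ or $\pm1$.

A *clique* is a set $K=\{p_i-p_j:i\ne j\}\subseteq\Lambda$, where the points $p_i$ are affinely independent. A set $\Sigma$ *respects* $K$ if, for every $X\subseteq\Sigma$, the space $\langle X\rangle\cap\langle K\rangle$ is spanned by elements of $K$.

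It suffices to check this when the intersection is a line. To see why, take $X$ independent, and let $X_0\subseteq X$ be maximal independent modulo $\langle K\rangle$. The lines $\langle X_0\cup\{x\}\rangle\cap\langle K\rangle$, for $x\in X\setminus X_0$, span the intersection.

**Lemma 8** *Let $K$ be a clique.*

*(a) If $\Sigma\cup K$ is unimodular, then $\Sigma$ respects $K$.*

*(b) If $\Sigma$ is unimodular, respects $K$, and contains up to sign a set $D\subseteq K$ that spans $\langle K\rangle$, then $\Sigma\cup K$ is unimodular.*

**Proof.** (a) Let $X$ be minimal such that $\langle X\rangle\cap\langle K\rangle$ is a given line, and pick $x\in X$. Work modulo $\langle X\setminus\{x\}\rangle$. Then $\langle K\rangle$ is embedded, and $x$ becomes a generator $\sum\lambda_ip_i$ of the line, with $\sum\lambda_i=0$.

Number the points so that the positive $\lambda_i$ come first. The coordinates of $x$ in the basis $\{p_i-p_{i+1}\}$ are the partial sums of $\lambda$, and these must be $0$ or $\pm1$. So the $\lambda_i$ are integers, and the positive ones sum to 1. Hence $x\in K$.

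(b) Let $X\subseteq\Sigma$, $R\subseteq K$ and $y\in\Lambda\cap\langle X\cup R\rangle$. Then $y$ is an integer combination of $X\cup D$. After subtracting an integer combination of $X$, we may assume that $y$ is an integer combination of $K$.

Since $\Sigma$ respects $K$, we have $y\in\langle R\cup R'\rangle$, where $R'=K\cap\langle X\rangle$. The elements of $K$ are the incidence vectors of the arcs of a graph, so $y$ is an integer combination of $R\cup R'$. Each element of $R'$ is an integer combination of $X$. ■

Suppose that no cell has four tangled terminals. For a cell $B$ with terminals $v_1,\dots,v_m$ in the order of Lemma 7, put

$$p_i=\beta_{v_1}+\dots+\beta_{v_i}\quad(0\le i<m),\qquad K_B=\{p_i-p_j:i\ne j\},\qquad U_B=\langle K_B\rangle .$$

The cell and its exterior are both connected, so the only linear relation among the forms $\beta_v$ is $\sum_v\beta_v=0$. Hence $K_B$ is a clique. It consists of the sums of $\beta_v$ over nonempty proper intervals. By normality, each $\beta_v$ is an arc up to sign.

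**Lemma 9** *If $G$ is normal and no cell has four tangled terminals, then $\Sigma=E\cup\bigcup_BK_B$ is unimodular.*

**Proof.** *Step 1: one cell.* We establish three facts about a cell $B$.

- (F1) $\langle B\rangle\cap\langle E\setminus B\rangle=U_B$.
- (F2) $E$ respects $K_B$.
- (F3) Each element of $K_B$ spans $\langle C\rangle\cap U_B$ for some $C\subseteq B$.

Each $\beta_v$ lies in both spans in (F1). Conversely, a form in both spans vanishes on circulations supported in $B$ and on those supported in $E\setminus B$. It therefore vanishes whenever all the $\beta_v$ do. This proves (F1).

Let $X\subseteq B$. As $f$ ranges over the circulations that vanish on $X$, the vector $(\beta_v(f))$ ranges over all vectors that sum to zero on each component of $B-X$. So $\langle X\rangle\cap U_B$ is spanned by the net flows out of these components. The cut around a component is a disjoint union of bonds contained in $X$. By Lemma 7, the net flow across a bond is zero or lies in $K_B$.

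Taking $X$ to be a bond gives (F3). The same argument applies to $X\subseteq E\setminus B$. For general $X\subseteq E$, (F1) gives

$$\langle X\rangle\cap U_B=(\langle X\cap B\rangle\cap U_B)+(\langle X\setminus B\rangle\cap U_B),$$

which proves (F2).

*Step 2: the induction.* List the cells $B_1,B_2,\dots$ by nondecreasing size. Let $\Sigma_i=E\cup K_{B_1}\cup\dots\cup K_{B_i}$. We show that $\Sigma_i$ is unimodular and respects $K_{B_j}$ for all $j>i$. For $i=0$ this follows from (F2).

Assume the statement for $i-1$. Then $\Sigma_i$ is unimodular by Lemma 8(b). Fix $j>i$, and write

$$B'=B_i,\qquad K'=K_{B_i},\qquad U'=U_{B_i},\qquad U=U_{B_j}.$$

Every element of $\Sigma_i$ lies in $\langle B'\rangle$ or in $\langle E\setminus B'\rangle$. Also $U\subseteq\langle E\setminus B'\rangle$, because $B_j$ contains $B'$ or has no arc in common with it.

Let $Y\subseteq\Sigma_i$, and suppose that $\langle Y\rangle\cap U$ is a line $\langle y\rangle$. It suffices to obtain the same line from a subset of $\Sigma_{i-1}$.

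Let $X$ consist of the elements of $Y\setminus K'$ that lie in $\langle E\setminus B'\rangle$. By (F1) and Lemma 8(a), there is a set $R\subseteq K'$ with

$$\langle Y\rangle\cap\langle E\setminus B'\rangle=\langle X\rangle+(\langle Y\setminus X\rangle\cap U')=\langle X\cup R\rangle .$$

If $y\in\langle X\rangle$ we are done. So assume that $\langle X\rangle\cap U=0$. We will replace $R$ by a single element of $K'$.

*Step 3: the intersection of the two spaces.* Work modulo $\langle X\rangle$, and mark images by bars. The space $U$ is embedded. Since $\Sigma_i$ respects $K'$, the quotient merely identifies some points of $K'$, so the nonzero elements of $\bar K'$ form a clique.

Let $D$ be the set of forms $\beta_v$ of the cell $B_j$. Then $\bar D\cup\bar K'$ is unimodular, so $\bar D$ respects $\bar K'$. In particular,

$$W=\bar U\cap\bar U'$$

is spanned by elements of $\bar K'$. It contains $\bar y\ne0$. Group the points of $\bar K'$, putting two in the same group when their difference lies in $W$. We claim that exactly one group has more than one point.

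Otherwise $W=W_1\oplus W_2$, with both summands nonzero, and every element of $\bar K'\cap W$ lies in one of them. Choose nonzero vectors

$$w_1=\sum_v\mu_v\bar\beta_v\in W_1,\qquad w_2=\sum_v\nu_v\bar\beta_v\in W_2 .$$

Neither $\mu$ nor $\nu$ is constant, so there are terminals $v,v'$ with $\mu_v\ne\mu_{v'}$ and $\nu_v\ne\nu_{v'}$. Let $S$ be the span of $\bar D\setminus\{\bar\beta_v,\bar\beta_{v'}\}$. It consists of the combinations whose coefficients at $v$ and $v'$ agree. So $S$ contains $w_1+\lambda w_2$ for some $\lambda$, but it does not contain $w_1$.

On the other hand, $S\cap W=S\cap\bar U'$ is spanned by elements of $\bar K'\cap W$. Hence it equals $(S\cap W_1)\oplus(S\cap W_2)$, which forces $w_1\in S$. This proves the claim. Call the nontrivial group $J$.

*Step 4: the replacement.* Write $\bar y$ as a combination of the points of $\bar K'$, with coefficients summing to zero. Since $\bar y\in W$, the coefficients are supported on $J$. Since $\bar y\in\langle\bar R\rangle$, they sum to zero on each component of the graph whose edges are $\bar R$. Some component therefore contains two points of $J$.

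The difference of these points is the image of some $z\in K'$, and it lies in $\langle\bar R\rangle\cap\bar U=\langle\bar y\rangle$. Thus $\langle X\cup\{z\}\rangle\cap U=\langle y\rangle$. By (F3), choose $C\subseteq B'$ with $\langle C\rangle\cap U'=\langle z\rangle$. Then (F1) gives $\langle X\cup C\rangle\cap U=\langle y\rangle$, and $X\cup C\subseteq\Sigma_{i-1}$. ■

**Proof of Theorem 6.** *Necessity.* Let $v_1,\dots,v_4$ be tangled terminals of a block $B$ of $G_k$. Two disjoint paths in a connected graph are separated by some bond. So each pairing is separated by a bond of $B$ or of its exterior.

Take three scenarios that separate at stage $k+1$, one for each bond, with zero supplies. Fix at 0 the exterior arc at every other terminal of $B$. In each scenario, fix the flows on its bond at integers, using zeros for the last two bonds, so as to impose

$$\beta_{v_1}+\beta_{v_2}=1,\qquad\beta_{v_1}+\beta_{v_3}=0,\qquad\beta_{v_2}+\beta_{v_3}=0 .$$

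Leave all other variables unbounded. By Menger's theorem, at least two of the three pairings can be realized in $B$. We may therefore name the terminals so that the first two bonds lie in $B$.

The values $\beta_v$ are common to the three scenarios, so they must be $\frac12,\frac12,-\frac12,-\frac12$. These values are feasible. Both sides of each bond are connected, so the values can be routed once in the exterior and separately in $B$ for each scenario. The relaxation is thus feasible and has no integer point.

*Sufficiency.* Let $\Sigma$ be as in Lemma 9. A *rounding* of a circulation $f$ is a random integer circulation $h$ with mean $f$ such that

$$\lfloor w(f)\rfloor\le w(h)\le\lceil w(f)\rceil\quad\text{for all }w\in\Sigma .$$

These inequalities define a polytope containing $f$. Its vertices are integral by Lemma 9, so roundings exist.

For each cell $B$, the distribution of the vector $(\beta_v(h))$ is determined by $(\beta_v(f))$. To see this, let $\delta_i=p_i(h)-\lfloor p_i(f)\rfloor\in\{0,1\}$. The mean of $\delta_i$ is the fractional part of $p_i(f)$. If this is at most the fractional part of $p_j(f)$, then the inequality for $w=p_i-p_j$ gives $\delta_i\le\delta_j$. So the events $\{\delta_i=1\}$ are nested and have prescribed probabilities, which determines their joint distribution.

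Now let $(f^q)$ be feasible for the relaxation, with zero supplies. We construct adapted roundings $h^q$, one scenario at a time, starting with any rounding of the first. For a later scenario $q$, choose an earlier scenario $r$ that shares its class of $P_k$, with $k$ as large as possible.

Let $B$ be a cell that is a block of $G_k$. The flows $f^q$ and $f^r$ have the same values $\beta_v$ on $B$. By the previous paragraph, we can draw a rounding $h_B$ of $f^q$, jointly with the roundings already constructed, that has the same values $\beta_v$ as $h^r$. Let $h^q$ equal $h_B$ on each such cell and $h^r$ on all other arcs.

Then $h^q$ is an integer circulation that agrees with $h^r$ on the arcs of stage at most $k$. By the choice of $r$, the family remains adapted. Each $w\in\Sigma$ is of one of two kinds:

- It lies in $\langle B\rangle$ for one of these cells. Then $w(h^q)=w(h_B)$.
- It vanishes on all circulations supported on $G_k$. Then $w(h^q)=w(h^r)$ and $w(f^q)=w(f^r)$.

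In both cases the mean and the bounds are as required, so $h^q$ is a rounding of $f^q$.

Roundings obey the integer bounds (3), because $E\subseteq\Sigma$. Hence $(f^q)$ is a convex combination of feasible integer points. ■

We comment that multistage integrality cannot be decided by merging stages into two. Take a wheel with four spokes. Give the rim stage 3, and give the spokes stages 1 and 2 alternately.

- If stages 1 and 2 are merged, the usual drawing is nested once a triangle is taken as the outer face.
- If stages 2 and 3 are merged, the only cell has three terminals. The network is then integral by Theorem 6, although it has no nested drawing.
- With all three stages the hub must be split, and the four rim nodes become tangled. The network is not integral.

The second of these networks is integral without being dual network. Our last result shows that, in a normal network, this can happen only in the presence of small separating sets.

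**Corollary 10** *Let $G$ be normal. Suppose that, for some cell $B$, every set of two or more nodes of $G$ containing no terminal of $B$ has at least four neighbors outside the set. Then $G$ is integral if and only if SNF is dual network for every scenario tree.*

**Proof.** We use the two paths theorem in the form of [17, (2.4)]. Given distinct nodes $v_1,\dots,v_m$ of a graph, at least one of the following holds:

1. There are two disjoint paths whose ends interleave in this order.
2. Some set of at least two nodes, containing no $v_i$, has at most three neighbors outside it.
3. The graph can be drawn in a disc with the $v_i$ on the boundary in order.

Let $G$ be integral. Apply this theorem to $B$ and to its exterior, with the order of Lemma 7. Alternative 1 would give tangled terminals, and alternative 2 is excluded by hypothesis. The two discs together show that $G$ is planar.

Draw $G$ with an arc of stage 1 on the outer face. By normality, the exterior of any cell remains a connected point set when its terminals are removed. It therefore lies outside every cycle of that cell. So the drawing is nested, and Theorem 2 applies. The converse follows from Theorem 2 and Corollary 3. ■

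## 4 Implementation

Both characterizations can be tested in time polynomial in the size of $G$, without reference to the scenarios.

To find a nested drawing, subdivide every arc and declare the components of the graphs $G_k$ to be clusters. Each cluster is connected. Feng, Cohen and Eades [8] show that such a clustered graph is *c-planar* exactly when it has a plane drawing in which everything not belonging to a cluster lies in the outer face of that cluster. Since $G$ is connected, this says that the drawing is nested. Cortese et al. [6] test this condition, and find a drawing, in linear time. The proof of Theorem 2 then gives $H$ explicitly, and one minimum cost flow computation solves SNF.

The condition of Theorem 6 requires at most six two-disjoint-paths tests for each set of four terminals of a cell. Each test takes polynomial time [18]. We have not characterized integrality for networks in which some cell has a disconnected exterior, although Theorem 2 does cover them. We have made no computational experiments.

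## 5 Acknowledgments

The proofs adapt several known ideas. Face potentials are standard in planar flow theory [9]. Lemma 8(a) is a form of Heller's theorem [10] that complete graphs give maximal unimodular sets. Lemma 8(b) follows the idea of Brylawski's gluing along modular flats [3]. The nested events in the proof of Theorem 6 are those of threshold rounding [2].
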